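# The Two-Term Regret of Routine Bandits: Optimality for Any Number and Length of Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a routine bandit problem, a learner plays $H$ periods of $T$ steps, each on an unidentified member of an unknown finite set of Gaussian bandits. Saber, Saci, Maillard and Durand obtained the optimal regret $c^\star\log T$ when $H$ is fixed, $T\to\infty$, and any two bandits differ on every arm. The remainder in their bound is quadratic in $H$. We show that, for all $H$ and $T$, the optimal regret is
$$c^\star\log T+H\,V_T(\beta)\ \pm\ O\big(\sqrt H\,\operatorname{polylog}(H+\log T)\big).$$
Here $V_T(\beta)$, which is bounded in $T$, is the one-period Bayes regret of an oracle that knows the bandits and their frequencies $\beta$. The upper bound holds for every order of arrival, for a strategy that knows only the arms and $T$. The lower bound holds on average over the orders, under a quantitative consistency condition. We also replace the separation assumption by a weaker one, which is necessary and sufficient for regret $O(H+\log T)$, and we show that the power $\sqrt H$ cannot be lowered.

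**Keywords:** Multi-armed bandits · Transfer learning · Compound decisions

## 1 Introduction

Finding the best arm of a stochastic bandit costs a regret of order $\log T$ over $T$ steps, with a constant identified by Lai and Robbins [11]. A recommender system that repeatedly meets the same few user profiles, without being told who is connected, would like to pay this price once per profile.

Saber, Saci, Maillard and Durand [19] formalized this as the *routine bandit* problem and proposed the strategy KLUCB-RB. For a fixed configuration $\nu$ and a fixed $\varepsilon>0$, their Theorem 1 bounds the regret over $H\ge3$ periods by
$$(c^\star_\nu+\varepsilon)\log T+O\Big(H\log H\log\log H+\frac{H^2\log(HT)}{T}\Big),\tag{1}$$
where $c_\nu^\star$ is the sum of the Lai–Robbins constants of the distinct bandits. The first term is optimal. However, the second term dominates as soon as $H$ is of order $\log T$, and no matching lower bound is given for it. It represents the cost of recognizing a bandit that has already been solved. We determine this cost with its exact constant.

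**Outline and contributions.** Section 2 presents the setting, a weaker separation assumption, and a lower bound in which the costs of solving and of recognizing add up (Proposition 1). Section 3 introduces a strategy that attains both costs at once (Theorem 1). Section 4 outlines its analysis. Section 5 shows that neither the assumption nor the power of $H$ in the remainder can be improved, and that KLUCB-RB does not attain the bound. Complete proofs are in the appendices.

## 2 The Routine Bandit Setting

Let $\mathcal A$ be a set of $K\ge2$ arms. A configuration $\nu$ is a finite set $\mathcal B$ of bandits with mean vectors $\mu_b=(\mu_{a,b})_{a\in\mathcal A}$. A sequence $\mathbf b=(b^1,\dots,b^H)\in\mathcal B^H$ is fixed in advance, and $\beta$ denotes its vector of frequencies. At step $t\le T$ of period $h$, the learner pulls an arm $a_t^h$ and observes a fresh reward with law $\mathcal N(\mu_{a_t^h,b^h},1)$. A *strategy* may be randomized and may depend on $\mathcal A$ and $T$. It knows nothing about $\nu$, $|\mathcal B|$, $\mathbf b$ or $H$.

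Write $\mu_b^\star=\max_a\mu_{a,b}$ and $\Delta_{a,b}=\mu_b^\star-\mu_{a,b}$. Let $N_{a,b}$ count the pulls of $a$ in the periods with $b^h=b$. The regret is
$$R(\nu,\mathbf b,T)=\sum_{a,b}\Delta_{a,b}\,\mathbb E[N_{a,b}].$$

**Related works.** The closest work is [19]. To our knowledge, (1) is the best previous guarantee in this setting. Sequential transfer among a known number of models was studied in [7], and latent bandits in [14].

For independently drawn bandits, Kwon et al. [10] bound the number of periods needed to learn a nearly Bayes-optimal one-period policy. Guha [8] shows that not knowing the prior costs $O(\sqrt H)$ when the arms are independent, the rewards take finitely many values, and the other parameters are fixed. Mutti et al. [16] obtain a regret of order $\log^2T$ on a single test task after offline training. These results do not identify the regret jointly in $H$ and $T$.

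For a known family of bandits, the possibility of bounded regret is classical, and so are conditions of the type of Assumption 2 below [1, 4, 12, 17]. Comparing with the Bayes risk at the empirical frequencies is the compound decision viewpoint of Robbins [18] and Hannan [9]. Our strategy uses Exp4 [2, 3], replay from per-arm reward queues [15], and a Gaussian KL-UCB index [5, 6].

**Assumptions and working conditions.**

**Assumption 1 (Unique optimal arm).** Every $b\in\mathcal B$ has exactly one optimal arm, denoted $a_b^\star$.

We call $(a_b^\star,\mu_b^\star)$ the *signature* of $b$.

**Assumption 2 (No decoy).** For all $b,b'\in\mathcal B$, if $\mu_{a_b^\star,b'}=\mu_b^\star$, then $b$ and $b'$ have the same signature.

Let $\mathcal D$ be the class of configurations satisfying both assumptions. In [19], Assumption 1 is made as well, and distinct bandits must differ on every arm. Assumption 2 is weaker than this. It is also weaker than the relaxation examined experimentally in [19, Sec. 5.1].

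Let $\gamma$ be the minimum of $1$ and of the nonzero numbers $|\mu_{a_b^\star,b'}-\mu_b^\star|$. Let $\Delta_{\min}$ be the smallest positive gap, and set
$$\kappa=\kappa_\nu=\max\Big\{K,\ |\mathcal B|,\ \max_{a,b}|\mu_{a,b}|,\ 1/\gamma,\ 1/\Delta_{\min}\Big\}\ge2.$$
All positive gaps lie in $[1/\kappa,2\kappa]$. **Throughout, $C$ denotes a power of $\kappa$ with a universal exponent, which may change from one occurrence to the next.** The symbols $C_1,C_2,T_0,\ell_0,P$ denote fixed quantities of this form. We also set
$$\ell_h=\big\lceil\log\max\{h,\ \log^2T,\ 3\}\big\rceil.$$

Two quantities govern the regret. For the first, call a period *new* if the signature of its bandit has not occurred before, and put
$$c^\star(\mathbf b)=\sum_{h\text{ new}}\ \sum_{a\ne a^\star_{b^h}}\frac2{\Delta_{a,b^h}}\ \le\ c_\nu^\star=\sum_{b\in\mathcal B}\sum_{a\neq a_b^\star}\frac2{\Delta_{a,b}}.$$
Equality holds under the conditions of [19], where all bandits occur and their signatures are distinct.

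For the second, call *policy* a possibly randomized rule for playing a single period. For a policy $\pi$ run on a bandit with mean vector $\theta$, let $r_t(\pi,\theta)=\mathbb E[\max_a\theta_a-\theta_{a_t}]$. Define
$$V_T(\beta)=\min_\pi\sum_{b\in\mathcal B}\beta_b\sum_{t=1}^Tr_t(\pi,\mu_b).$$
Backward induction gives a deterministic minimizer. As a minimum of linear functions, $V_T$ is concave. Lemma 2 shows that $V_T(\beta)\le C$ for all $T$.

**Definition 1 (Consistent strategies).** A strategy is *consistent* if $R(\nu,\mathbf b,T)=o(T^\alpha)$ for every $\nu\in\mathcal D$, every finite sequence $\mathbf b$ and every $\alpha>0$. For $p\ge1$, it is *$p$-consistent* if $R(\nu,\mathbf b,T)\le(\kappa_\nu H\log(eT))^p$ for all $\nu\in\mathcal D$, $\mathbf b$ and $T$.

Let $\overline R$ and $\overline c^\star$ be the averages of $R(\nu,\cdot,T)$ and $c^\star(\cdot)$ over the $H!$ reorderings of $\mathbf b$. Averaging keeps a strategy from profiting from a lucky guess of the order.

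**Proposition 1 (Lower bounds on the regret).** *Let $\nu\in\mathcal D$.*

*(a) Every $p$-consistent strategy satisfies, for all $H$, $T$ and $\mathbf b$,*
$$\overline R\ge\overline c^\star\log T+HV_T(\beta)-pC\sqrt H\,\ell_H^2.$$

*(b) For every consistent strategy and every $\beta_0>0$, there is a sequence $\varepsilon_T\to0$ such that, for all $H$, $T$ and $\mathbf b$ with $\min_b\beta_b\ge\beta_0$,*
$$\overline R\ge(\overline c^\star-\varepsilon_T)\log T+HV_T(\beta)-C\sqrt H\,\ell_H^2.$$

Appendix A contains the proof. It also shows that (b) remains true when $\mathcal D$ is replaced throughout by the smaller class of [19].

## 3 The OTU Strategy

The strategy OTU (Open, Test, UCB) divides a period into three phases. A short *opening* imitates the Bayes oracle and ends with a guess of the best arm. *Tests* then compare the arms with stored signatures. A *UCB phase* is run only if every arm is rejected.

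**Notations.** A *stage* is a maximal set of periods sharing the same value $\ell=\ell_h$, called its *level*. All memory is erased between stages. A stage of level $\ell$ with $n$ periods satisfies
$$n\le e^\ell,\qquad\log T\le e^{\ell/2}.\tag{2}$$
At level $\ell$, let $(m,w)=(T,0)$ if $T\le4\ell^3$, and $(m,w)=(\ell^3,\ell^3)$ otherwise. Put
$$\rho=T^{-1/4},\qquad n_0=\Big\lceil\frac T{2K}\Big\rceil,\qquad\Lambda=\log T+3\ell,\qquad d_j=\sqrt{\frac{4\ell+2\log(2j(j+1))}j}.$$
The strategy keeps a *library* $\mathcal L$ of pairs $(a,x)\in\mathcal A\times\mathbb R$. We write $\mathcal L_a=\{x:(a,x)\in\mathcal L\}$.

**Strategy.** *The opening* lasts $m$ steps. Its last arm, denoted $g^h$, is the guess. We evaluate openings by
$$F(\pi,\theta)=\sum_{t=1}^mr_t(\pi,\theta)+w\,r_m(\pi,\theta),$$
where the last term penalizes a wrong guess.

An *expert* is a list $Q=((k_1,\theta_1),\dots,(k_\ell,\theta_\ell))$ with integers $0\le k_j\le e^\ell$ and vectors $\theta_j\in(e^{-2\ell}\mathbb Z\cap[-\ell,\ell])^K$. Its policy $\pi_Q$ is a fixed deterministic minimizer of $\sum_jk_jF(\pi,\theta_j)$. Let $\mathcal Q$ be the set of experts.

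The *trace* of an opening is its vector of pull counts together with its last arm. There are at most $D=Km^{K-1}$ traces. In the $i$-th period of a stage, OTU draws $Q_i$ from the distribution
$$q_i(Q)\propto\exp\Big(-\eta_i\sum_{j<i}\widehat y_j(Q)\Big),\qquad\eta_i=\sqrt{\frac{\log|\mathcal Q|}{iD}}.\tag{3}$$
It plays $\pi_{Q_i}$ and observes rewards $X_1,\dots,X_m$, which it stores in one queue per arm. It then simulates every expert on its own copy of these queues. Let $M_i$ be the set of experts that complete $m$ steps without requesting a missing reward and end on the same arm as $Q_i$. With $[x]$ denoting the projection of $x$ on $[-\ell,\ell]$, set
$$y_i=\frac12-\frac{\sum_{t\le m}[X_t]+w[X_m]}{4m\ell}\in[0,1],\qquad\widehat y_i(Q)=\frac{y_i\,\mathbb I\{Q\in M_i\}}{q_i(M_i)}.\tag{4}$$

*A test of arm $a$* pulls $a$ repeatedly. Let $\widehat\mu_j$ be the mean of the first $j$ rewards of this test. The test stops and *rejects* $a$ at the first $j\ge1$ such that
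$$\operatorname{dist}(\widehat\mu_j,\mathcal L_a)>\rho+d_j,\tag{5}$$
where the distance to the empty set is infinite.

*The UCB phase* uses only its own samples. After one pull of every arm, it pulls an arm maximizing $\widehat\mu_{a,j}+\sqrt{2\Lambda/j}$. Here $j$ is the current number of pulls of $a$ in the phase and $\widehat\mu_{a,j}$ is their mean reward. The first time some arm $a$ reaches $n_0$ pulls, the pair $(a,\widehat\mu_{a,n_0})$ is added to $\mathcal L$. At most one pair is added per period.

> **Algorithm 1: OTU**
>
> For each period $h$, until its $T$ steps are used:
> 1. If $h$ starts a stage, empty $\mathcal L$ and reset the weights (3).
> 2. Draw an expert, play its opening, and compute the estimates (4).
> 3. Test $g^h$. If it is rejected, test the other arms in turn, once each.
> 4. If all arms are rejected, run the UCB phase to the end of the period.

**Theoretical guarantees.**

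**Theorem 1 (Upper bounds).** *There is a universal $p_0$ such that the following holds with $P=\kappa^{p_0}$. For every $\nu\in\mathcal D$, all $H,T\ge1$ and every $\mathbf b\in\mathcal B^H$, OTU satisfies*
$$R(\nu,\mathbf b,T)\le c^\star(\mathbf b)\log T+HV_T(\beta)+\mathcal E,\qquad\mathcal E=P\sqrt H\,\ell_H^{2K+4}+P\min\{H,e^P\}.$$
*For every $b$ and every $a\ne a_b^\star$, it also satisfies*
$$\mathbb E[N_{a,b}]\le\frac{2\log T}{\Delta_{a,b}^2}+\frac{HV_T(\beta)+\mathcal E}{\Delta_{a,b}}.$$
*Both bounds remain true with $\mathcal E=PH\ell_H^3$. In particular, OTU is $p$-consistent for a universal $p$.*

Since $\ell_H\le2\log(H+\log T)+O(1)$, Theorem 1 and Proposition 1(a) give the following.

**Corollary 1 (Optimality in all regimes).** *Fix $\nu\in\mathcal D$. Uniformly in $H$, $T$ and $\mathbf b$, OTU satisfies*
$$\overline R=\overline c^\star\log T+HV_T(\beta)+O\big(\sqrt H\,\ell_H^{2K+4}\big).$$
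*For any fixed $p$, no $p$-consistent strategy improves on this by more than a term of the order of the remainder. The remainder is $o(H+\log T)$ whenever $H+T\to\infty$.*

Compared with (1), the terms $H\log H\log\log H$ and $H^2\log(HT)/T$ are replaced by a linear term with the optimal coefficient. The conclusion $\limsup R/\log T\le c_\nu^\star$ of [19, Corollary 1] extends to all $H=o(\log T)$. For fixed $H$, our remainder is a power of $\log\log T$, whereas optimizing $\varepsilon$ in [19, Theorem 1] gives $(\log T)^{2/3}$. These comparisons concern growth rates for fixed $\nu$. We have not optimized $P$.

## 4 Sketch of Proof

This section states the steps of the analysis, which are proved in Appendix B. Fix $\nu\in\mathcal D$.

**Definition 2 (Sound library).** A pair $(a,x)$ is *correct for $b$* if $a=a_b^\star$ and $|x-\mu_b^\star|\le\rho$. A library is *sound* if each of its pairs is correct for some $b\in\mathcal B$. It *covers* $b$ if it contains a pair that is correct for $b$.

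In the first lemma, $\ell$ and $\rho$ are free parameters and the test is not interrupted by the end of a period.

**Lemma 1 (Tests).** *Let $\ell\ge1$ and $0\le\rho\le\gamma/4$. Test arm $a$ on bandit $b$ with a sound library.*

*(i) If $a=a_b^\star$ and the library covers $b$, the test ever rejects with probability at most $e^{-2\ell}$.*

*(ii) In all other cases, its duration $\tau$ satisfies $\mathbb P(\tau>j)\le2e^{-j\gamma^2/32}$ for all integers $j\ge C\ell$. Hence $\mathbb E[\tau]\le C\ell$.*

The oracle could switch to such tests at any step. Its remaining regret is therefore at most a multiple of its regret at the current step, up to a small additive error. This forces a geometric decay.

**Lemma 2 (The oracle settles quickly).** *Let $\beta$ be a distribution on $\mathcal B$, and let $S\ge1$ and $\ell\ge1$.*

*(i) $V_S(\beta)\le C$.*

*(ii) If $\pi$ attains $V_S(\beta)$ and $C_1\ell^2\le t\le S$, then $\sum_b\beta_br_t(\pi,\mu_b)\le C\ell e^{-2\ell}$.*

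*(iii) If $C_1\ell^2\le S\le T$, then $V_T(\beta)\le V_S(\beta)+Ce^{-\ell}$.*

Thus the penalty in $F$ costs the oracle almost nothing. We next study what follows the opening. Put $\delta=e^{-2\ell}/T$.

**Lemma 3 (UCB phase).** *Consider a stage with $T>4\ell^3$, and condition on the history at the start of a UCB phase on bandit $b$. Each $a\ne a_b^\star$ is pulled in this phase at most $2\Delta_{a,b}^{-2}\log T+C\ell$ times in expectation. If $T\ge T_0$, the phase adds a pair that is not correct for $b$ with probability at most $16\delta$.*

A *discovery pull* is a pull made in the UCB phase of a period whose signature has not occurred earlier in the same stage. All other pulls are *ordinary*.

**Lemma 4 (Regret after the openings).** *Let $I$ be a stage of level $\ell$, with $T>4\ell^3$ and $T\ge T_0$. The expected regret of its ordinary pulls outside the openings is at most*
$$C_2\ell\sum_{h\in I}\mathbb E[\Delta_{g^h,b^h}]+C\ell.$$

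For large $\ell$, the penalty $w=\ell^3$ pays for the first term. It remains to control $F$. The key observation is that the rewards of one opening reveal exactly which experts would have had the same trace. Exp4 therefore faces $Km^{K-1}$ traces, rather than $K^m$ sequences of arms.

**Lemma 5 (Openings).** *Let $I$ be a stage with $n$ periods and level $\ell\ge2\kappa$. Let $\pi^h$ be the opening policy drawn in period $h$. For every policy $\pi$,*
$$\sum_{h\in I}\mathbb E[F(\pi^h,\mu_{b^h})]\le\sum_{h\in I}F(\pi,\mu_{b^h})+C\sqrt n\,\ell^{2K+3}.$$

**Proposition 2 (Ordinary regret of a stage).** *Let $I$ be a stage of level $\ell$ with $n$ periods and frequencies $\beta_I$. The expected regret of its ordinary pulls is at most $Cn\ell^3$. If $\ell\ge\ell_0$, it is also at most*
$$nV_T(\beta_I)+C\sqrt n\,\ell^{2K+3}.$$

Theorem 1 follows by summing over the stages. Erasing the library is affordable because a second stage exists only when $\log T<\sqrt H$.

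## 5 Examples and Critical Settings

### 5.1 Two Mirrored Bandits

Take $K=2$ and the mean vectors $(\lambda,-\lambda)$ and $(-\lambda,\lambda)$, with $\lambda>0$. This configuration satisfies the assumptions of [19]. For equal frequencies, Appendix C gives
$$c_\nu^\star=\frac2\lambda,\qquad V_T(\beta)=2\lambda\sum_{t=0}^{T-1}\Phi(-\lambda\sqrt t)\le\lambda+\frac1\lambda,\tag{6}$$
where $\Phi$ is the standard normal distribution function. KLUCB-RB pulls both arms in every period, so it pays at least $2\lambda$ per period. For $\lambda>1$ and $H/\log T\to\infty$, it is therefore suboptimal at first order.

The same example shows that the exponent of $H$ in our remainder is optimal.

**Proposition 3 (The square root is necessary).** *For this configuration, every strategy and all $H,T\ge1$, some sequence $\mathbf b\in\mathcal B^H$ satisfies $R(\nu,\mathbf b,T)\ge HV_T(\beta)+\lambda\sqrt{H/3}$.*

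### 5.2 Critical Settings

The next statement adapts the classical obstruction to bounded regret [1, 12].

**Proposition 4 (Decoys).** *Suppose that $\nu$ satisfies Assumption 1 but not Assumption 2. For every strategy, even one that knows $\nu$, and all $H,T\ge1$, some sequence satisfies $R(\nu,\mathbf b,T)\ge H\log T/(6\kappa^3)$.*

Under Assumption 1, regret $O(H+\log T)$ on all sequences is thus achievable exactly when Assumption 2 holds.

## 6 Conclusion

The optimal regret of a routine bandit has two parts: a Lai–Robbins cost for each signature, and the Bayes regret of an informed oracle for each period. One strategy attains both, for all $H$ and $T$ and every order of arrival.

The result is statistical, and OTU is not a practical algorithm. It maintains $\exp(O(K\ell^2))$ experts, each of which solves a planning problem. It also uses $T$ from the start, whereas KLUCB-RB needs $T$ only from the second period. We leave open an efficient implementation, the optimal logarithmic factor in the remainder, and the removal of the term $P\min\{H,e^P\}$.

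## A Proof of Proposition 1

We use Lemma 2, whose proof does not depend on this appendix, and the facts (G1)–(G3) of Appendix B.7. Let $R_h$ be the expected regret in period $h$ for a given sequence.

**Step 1: the two costs add up.** Reorder $\mathbf b$ uniformly at random. Let $\ell=\ell_H$ and $S=\min\{T,\lceil C_1\ell^2\rceil\}$. Let $\beta^{(h)}$ be the frequencies among periods $h,\dots,H$.

Given the earlier bandits and the history before period $h$, the bandit $b^h$ has law $\beta^{(h)}$ and the strategy acts as a policy. The first $S$ steps of the period therefore cost, in expectation, at least
$$\mathbb E[V_S(\beta^{(h)})]\ge V_S(\beta)-2\kappa S\,\mathbb E\|\beta^{(h)}-\beta\|_1.$$
The vector $\beta^{(h)}$ is the empirical distribution of $H-h+1$ draws without replacement. Its coordinate $b$ has mean $\beta_b$ and variance at most $\beta_b/(H-h+1)$. Hence
$$\sum_{h=1}^H\mathbb E\|\beta^{(h)}-\beta\|_1\le\sum_{j=1}^H\sqrt{|\mathcal B|/j}\le2\sqrt{|\mathcal B|H}.$$

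By Lemma 2(iii) and $H\le e^\ell$, we have $HV_S(\beta)\ge HV_T(\beta)-C$. The steps after $S$ in period $h$ cost at least $R_h-2\kappa S$. Counting these steps only in the new periods, of which there are at most $|\mathcal B|$, gives for every strategy
$$\overline R\ge HV_T(\beta)+\mathbb E\Big[\sum_{h\text{ new}}R_h\Big]-C\sqrt H\,\ell_H^2.\tag{7}$$

**Step 2: the cost of a new period.** Fix a sequence, a new period $h$ with $b^h=b$, an arm $a\ne a_b^\star$ with gap $\Delta$, and $x\in(0,1]$. Choose $\epsilon\in[x,2x]$ such that
$$|\mu_b^\star+\epsilon-\mu_{a,u}|\ge x/(4\kappa)\quad\text{for all }u\in\mathcal B.\tag{8}$$
This is possible because the excluded values have measure at most $x/2$. Let $b'$ be obtained from $b$ by raising the mean of $a$ to $\mu_b^\star+\epsilon$. Let $\nu'$ consist of $b^1,\dots,b^{h-1}$ and $b'$.

We check that $\nu'\in\mathcal D$. The unique optimal arm of $b'$ is $a$. Let $u$ be one of the earlier bandits.

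- The difference $|\mu_{a,u}-\mu_{b'}^\star|$ is at least $x/(4\kappa)$, by (8).
- If $a_u^\star=a$, the same bound holds for $|\mu_{a_u^\star,b'}-\mu_u^\star|$.
- If $a_u^\star\ne a$, then $|\mu_{a_u^\star,b'}-\mu_u^\star|=|\mu_{a_u^\star,b}-\mu_u^\star|$. This is nonzero by Assumption 2, because $h$ is new, so it is at least $\gamma$.

Thus $\nu'\in\mathcal D$ and $\kappa_{\nu'}\le4\kappa/x$. If distinct bandits of $\nu$ differ on every arm, the same is true of $\nu'$.

Let $R$ and $R'$ be the regrets on $(b^1,\dots,b^{h-1},b)$ and on $(b^1,\dots,b^{h-1},b')$. Let $N$ count the pulls of $a$ in period $h$. By (G2), the divergence between the two laws is at most $(\Delta+2x)^2\,\mathbb E[N]/2$. Both $\Delta$ and $\epsilon$ are at least $x/\kappa$, so (G3) applied to $\{N>T/2\}$ gives
$$R+R'\ge\frac{xT}{4\kappa}\exp\big(-(\Delta+2x)^2\,\mathbb E[N]/2\big).$$
Equivalently,
$$\Delta\,\mathbb E[N]\ge\frac{2\Delta}{(\Delta+2x)^2}\log\frac{xT}{4\kappa(R+R')}.\tag{9}$$

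**Step 3: proof of (a).** Take $x=1/\log(eT)$. Then $R+R'\le2(4\kappa H\log^2(eT))^p$, so the logarithm in (9) is at least $\log T-pC\ell_H$. The factor in front of it lies between $2/\Delta-8x/\Delta^2$ and $2/\Delta$. Therefore
$$\Delta\,\mathbb E[N]\ge\frac2\Delta\log T-pC\ell_H.$$
Sum over the suboptimal arms and the new periods, and substitute in (7).

**Step 4: proof of (b).** For a fixed prefix $(b^1,\dots,b^h)$, let $T\to\infty$ and then $x\to0$ in (9). Consistency gives $\liminf_T\Delta\,\mathbb E[N]/\log T\ge2/\Delta$.

For any $H_0$, this convergence is uniform over the finitely many prefixes of length at most $H_0$, since the strategy does not depend on $H$. Under a random reordering, a new period occurs after $H_0$ with probability at most $|\mathcal B|(1-\beta_0)^{H_0}$. Consequently,
$$\liminf_{T\to\infty}\ \inf_{H,\ \mathbf b:\ \min_b\beta_b\ge\beta_0}\left(\frac{\mathbb E[\sum_{h\text{ new}}R_h]}{\log T}-\overline c^\star\right)\ge-c_\nu^\star|\mathcal B|(1-\beta_0)^{H_0}.$$
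Let $H_0\to\infty$ and use (7). ∎

## B Proof of Theorem 1

Stages are truncated at period $H$. There are at most $\ell_H$ of them, and their levels are at most $\ell_H$.

*Discovery pulls.* In the first stage, these occur only in new periods. By Lemma 3, their expected regret is at most $c^\star(\mathbf b)\log T+C\ell_H$. If a later stage exists, then $H>\log^2T$. The discovery pulls of all later stages thus cost at most
$$C\ell_H(\log T+\ell_H)\le C\sqrt H\,\ell_H^2.$$

*Ordinary pulls.* The stages of level below $\ell_0$ contain at most $\min\{H,e^{\ell_0}\}$ periods. By Proposition 2, they cost at most $C\ell_0^3\min\{H,e^{\ell_0}\}$. Concavity gives $\sum_I|I|V_T(\beta_I)\le HV_T(\beta)$, and all the terms of this sum are nonnegative. The remaining stages therefore cost at most $HV_T(\beta)+C\sqrt H\,\ell_H^{2K+4}$.

Adding these estimates proves the regret bound.

Each bandit $b$ occurs in at most one new period. The first-stage discovery pulls thus contribute at most $2\Delta_{a,b}^{-2}\log T+C\ell_H$ to $\mathbb E[N_{a,b}]$. All other pulls contribute at most their total expected regret divided by $\Delta_{a,b}$. This proves the second bound.

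Using the estimate $Cn\ell^3$ of Proposition 2 in every stage gives both bounds with $\mathcal E=PH\ell_H^3$. Finally, $c^\star(\mathbf b)\le2\kappa^3$, $V_T(\beta)\le C$ and $\ell_H\le3H\log(eT)$, so OTU is $p$-consistent for a universal $p$. ∎

In the proofs below, every opening, test and UCB phase has its own independent infinite reward sequence for each arm. This leaves the law of the interaction unchanged.

### B.1 Proof of Lemma 1

(i) Some $x\in\mathcal L_a$ lies within $\rho$ of $\mu_{a,b}$. Rejection therefore requires $|\widehat\mu_j-\mu_{a,b}|>d_j$ for some $j$. By (G1), this has probability at most
$$\sum_{j\ge1}2e^{-jd_j^2/2}=\sum_{j\ge1}\frac{e^{-2\ell}}{j(j+1)}=e^{-2\ell}.$$

(ii) Let $x\in\mathcal L_a$. By soundness, $(a,x)$ is correct for some bandit $u$. If $\mu_{a,b}=\mu_u^\star$, then $u$ and $b$ have the same signature by Assumption 2, which puts us in case (i). Hence $|\mu_{a,b}-\mu_u^\star|\ge\gamma$, and so $|\mu_{a,b}-x|\ge\gamma-\rho$.

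For $j\ge C\ell$ we have $d_j\le\gamma/4$. The event $\{\tau>j\}$ then implies
$$|\widehat\mu_j-\mu_{a,b}|\ge\gamma-2\rho-d_j\ge\gamma/4.$$
The tail bound follows from (G1), and summing it bounds $\mathbb E[\tau]$. ∎

### B.2 Proof of Lemma 2

Put $\epsilon=e^{-2\ell}$. Define the *continuation from arm $g$* as follows. Take $\rho=0$ and the library of all true signatures. Test the arms in cyclic order, starting from $g$, for as many cycles as time allows.

On bandit $b$, Lemma 1(i) bounds the expected number of rejections of $a_b^\star$ by $\epsilon/(1-\epsilon)\le2\epsilon$. Each such rejection is followed by at most $K-1$ tests of suboptimal arms before $a_b^\star$ is tested again. At most $(K-1)\mathbb I\{g\ne a_b^\star\}$ tests precede the first test of $a_b^\star$. We have $\mathbb I\{g\ne a_b^\star\}\le\kappa\Delta_{g,b}$. By Lemma 1(ii), the expected regret of the continuation over any horizon is thus at most
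$$L(\Delta_{g,b}+\epsilon),\qquad L=C\ell\ge1.\tag{10}$$
Taking $\ell=1$ proves (i).

Let $\pi$ attain $V_S(\beta)$. Write $r_t=\sum_b\beta_br_t(\pi,\mu_b)$ and $W_t=\sum_{s=t}^Sr_s$. Consider the policy that follows $\pi$ for $t-1$ steps, and then starts the continuation from the arm that $\pi$ would pull at step $t$. By (10) and the optimality of $\pi$,
$$W_t\le L(r_t+\epsilon).$$
Since $W_{t+1}=W_t-r_t$, it follows that
$$W_{t+1}-L\epsilon\le(1-1/L)(W_t-L\epsilon).$$
By (i), $W_1\le C$, so $r_t\le W_t\le L\epsilon+Ce^{-(t-1)/L}$. For $t\ge1+2\ell L$, this is at most $C\ell e^{-2\ell}$. This proves (ii).

For (iii), follow $\pi$ for $S-1$ steps, and run the continuation from its next arm up to time $T$. This gives
$$V_T(\beta)\le V_S(\beta)+L(r_S+\epsilon)\le V_S(\beta)+C\ell^2e^{-2\ell}\le V_S(\beta)+Ce^{-\ell}.\qquad∎$$

### B.3 Proof of Lemma 3

We first fix $T_0$. Let $n_1=\lfloor T/(4K)\rfloor$. We require the following whenever $T\ge T_0$ and $\ell\le T^{1/3}$:

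- $\rho\le\gamma/4$, and $n_1$ is at least the threshold in Lemma 1(ii);
- $\sqrt{n_0-1}/\kappa-\sqrt{2\Lambda}\ge\sqrt{n_0}/(2\kappa)$;
- each of $2Ke^{-n_1\gamma^2/32}$, $Ke^{-n_0/(8\kappa^2)}$ and $2e^{-n_0\rho^2/2}$ is at most $\delta$.

A universal power of $\kappa$ suffices for $T_0$. Indeed, $\Lambda$ and $\log(1/\delta)$ are $O(T^{1/3})$, while $n_0$ and $n_1$ are of order $T/K$, and the three exponents have absolute value at least $\sqrt T/C$.

Let $G$ be the event that $\widehat\mu_{a_b^\star,j}+\sqrt{2\Lambda/j}\ge\mu_b^\star$ for all $j\le T$. We bound $\mathbb P(G^c)$ by the peeling argument of [6]. Put $\zeta=\Lambda/(\Lambda-1)$. By the maximal inequality in (G1), a violation with $\zeta^k\le j<\zeta^{k+1}$ has probability at most $e^{-\Lambda/\zeta}=e^{1-\Lambda}$. Since $\log\zeta\ge1/\Lambda$, at most $1+\Lambda\log T$ values of $k$ are needed. This number is at most $5e^\ell$, by (2) and $\ell\le e^{\ell/2}$. Therefore
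$$\mathbb P(G^c)\le5e^{\ell+1-\Lambda}\le14\delta.$$

Let $a$ have gap $\Delta>0$, and let $Z$ be standard normal. On $G$, the $(j+1)$-th pull of $a$, for $j\ge1$, requires $\widehat\mu_{a,j}+\sqrt{2\Lambda/j}\ge\mu_b^\star$. This last event has probability $\mathbb P(Z+\sqrt{2\Lambda}\ge\Delta\sqrt j)$. These probabilities sum over $j\ge1$ to at most
$$\frac{\mathbb E[(Z+\sqrt{2\Lambda})^2]}{\Delta^2}=\frac{2\Lambda+1}{\Delta^2}.$$
The expected number of pulls of $a$ is thus at most $1+(2\Lambda+1)/\Delta^2+14\delta T$. This proves the first claim, without using $T\ge T_0$.

Now let $T\ge T_0$. By the same necessary condition with $j=n_0-1$, the probability that $G$ holds and some suboptimal arm reaches $n_0$ pulls is at most $Ke^{-n_0/(8\kappa^2)}\le\delta$. Also,
$$\mathbb P\big(|\widehat\mu_{a_b^\star,n_0}-\mu_b^\star|>\rho\big)\le2e^{-n_0\rho^2/2}\le\delta.$$
Adding $\mathbb P(G^c)$ gives $16\delta$. ∎

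### B.4 Proof of Lemma 4

Call the library *good* at the start of $h\in I$ if it is sound and covers the bandits of all earlier periods of $I$. The initial empty library is good.

Suppose that the library is good at the start of $h$. It can fail to be good after this period in only two ways.

1. A pair that is not correct for $b^h$ is added. By Lemma 3, this has probability at most $16\delta$.
2. The bandit $b^h$ is not covered and no pair is added. When $b^h$ is not covered, Lemma 1(ii) applies to every arm. With probability at least $1-\delta$, all $K$ tests then last at most $n_1$ steps each. The opening lasts less than $T/4$ steps, so the UCB phase lasts at least $T/2$ steps, and some arm reaches $n_0$ pulls. This failure thus has probability at most $\delta$.

By (2), the library fails to be good at the start of any given period with probability at most $17\delta e^\ell$. Such periods contribute at most $e^\ell\cdot17\delta e^\ell\cdot2\kappa T=34\kappa$ to the expected regret of the stage.

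Now condition on a good library and on the opening of period $h$, and put $b=b^h$.

If the signature of $b$ has not occurred earlier in $I$, the ordinary pulls after the opening all belong to tests. They cost at most $C\ell$, by Lemma 1(ii). There are at most $|\mathcal B|$ such periods.

Otherwise the library covers $b$. Let $E$ be the event that the test of $a_b^\star$, run on its own reward sequence, ever rejects. It has probability at most $e^{-2\ell}$ and is independent of the other reward sequences. Suboptimal arms are tested only if $g^h\ne a_b^\star$ or $E$ occurs. The UCB phase is reached only on $E$. By Lemmas 1 and 3 and by (2), the conditional expected regret after the opening is at most
$$C\ell\big(\mathbb I\{g^h\ne a_b^\star\}+e^{-2\ell}\big)+Ce^{-2\ell}(\log T+\ell)\le C_2\ell\,\Delta_{g^h,b}+Ce^{-\ell}.$$
Summing over the at most $e^\ell$ periods proves the lemma. ∎

### B.5 Proof of Lemma 5

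**Step 1: replay.** Condition on the reward sequences of all the openings of the stage. Each expert $Q$ then has a deterministic trace in the $i$-th period, and a deterministic loss $y_i(Q)\in[0,1]$ given by the first formula in (4).

An expert with the same trace as $Q_i$ reads exactly the same initial segment of each arm's sequence. Its simulation therefore succeeds, and it belongs to $M_i$. Conversely, an expert in $M_i$ pulls no arm more often than $Q_i$ does. Both make $m$ pulls, so their counts are equal, and so are their traces.

Thus $M_i$ is the class of $Q_i$ in a fixed partition of $\mathcal Q$ into at most $D$ classes. The trace determines both the collected rewards and the last reward, so $y_i(\cdot)$ is constant on each class. Writing $\mathbb E_i$ for the expectation over $Q_i$ given the earlier draws, we obtain
$$\mathbb E_i[\widehat y_i(Q)]=y_i(Q),\qquad\langle q_i,\widehat y_i\rangle=y_i(Q_i),\qquad\mathbb E_i\langle q_i,\widehat y_i^{\,2}\rangle\le\mathbb E_i\Big[\frac1{q_i(M_i)}\Big]\le D.\tag{11}$$

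**Step 2: exponential weights.** We recall the standard argument [3]. Let
$$\Psi_i(\eta)=-\frac1\eta\log\Big(\frac1{|\mathcal Q|}\sum_Qe^{-\eta\sum_{j\le i}\widehat y_j(Q)}\Big).$$
By the power mean inequality, $\Psi_i$ is nonincreasing in $\eta$. The inequalities $\log z\le z-1$ and $e^{-x}\le1-x+x^2/2$, for $x\ge0$, give
$$\Psi_i(\eta_i)-\Psi_{i-1}(\eta_i)\ge\langle q_i,\widehat y_i\rangle-\frac{\eta_i}2\langle q_i,\widehat y_i^{\,2}\rangle.$$
Since $\eta_i$ decreases and $\Psi_0=0$, the left sides sum to at most $\Psi_n(\eta_n)$. For every $Q$, this is at most $\sum_i\widehat y_i(Q)+\log|\mathcal Q|/\eta_n$. Take expectations using (11), and then remove the conditioning. For every fixed $Q$,
$$\sum_{i=1}^n\mathbb E[y_i(Q_i)-y_i(Q)]\le\frac{\log|\mathcal Q|}{\eta_n}+\frac D2\sum_{i=1}^n\eta_i\le2\sqrt{nD\log|\mathcal Q|}.\tag{12}$$

**Step 3: from losses to $F$.** All means lie in $[-\ell/2,\ell/2]$. Projection therefore changes the mean of a reward by at most $\mathbb E[(|Z|-\ell/2)_+]\le e^{-\ell^2/8}$. The loss $y$ of a fixed policy $\pi'$ on bandit $b$ thus satisfies
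$$\big|4m\ell\,\mathbb E[y]-2m\ell+(m+w)\mu_b^\star-F(\pi',\mu_b)\big|\le2me^{-\ell^2/8}\le Ce^{-\ell}.$$
This applies conditionally on $Q_i$, which is independent of the reward sequences of its own period.

Moreover, $\log|\mathcal Q|\le C\ell^2$ and $m\le4\ell^3\le\ell^4$, so $\sqrt D\le\sqrt K\,\ell^{2K-2}$. Multiplying (12) by $4m\ell\le16\ell^4$ and using $n\le e^\ell$ yields
$$\sum_{h\in I}\mathbb E[F(\pi^h,\mu_{b^h})]\le\sum_{h\in I}F(\pi_Q,\mu_{b^h})+C\sqrt n\,\ell^{2K+3}.\tag{13}$$

**Step 4: choice of the expert.** Round each $\mu_b$ to a grid point $\widetilde\mu_b$ within $e^{-2\ell}$ in supremum norm. The gaps change by at most $2e^{-2\ell}$. By (G2) and (G3), the law of any $m$-step interaction changes by at most $e^{-2\ell}\sqrt m/2$ in total variation. Hence, for every policy $\pi'$,
$$|F(\pi',\mu_b)-F(\pi',\widetilde\mu_b)|\le2m(2+\kappa\sqrt m)e^{-2\ell}\le Ce^{-\ell}.\tag{14}$$

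Let $Q$ list the vectors $\widetilde\mu_b$ with the numbers of occurrences of $b$ in $I$, padded with zero weights. This is an expert, because $|\mathcal B|\le\ell$ and $n\le e^\ell$. The definition of $\pi_Q$ and two applications of (14) give
$$\sum_{h\in I}F(\pi_Q,\mu_{b^h})\le\sum_{h\in I}F(\pi,\mu_{b^h})+C.$$
Substituting in (13) proves the lemma. ∎

### B.6 Proof of Proposition 2

The openings cost at most $8\kappa\ell^3n$. There are further pulls only if $T>4\ell^3$. If $T<T_0$, they cost at most $2\kappa T_0n$. If $T\ge T_0$, the ordinary ones cost at most $C\ell n$, by Lemma 4. This proves the first bound.

Choose $\ell_0$ so that every $\ell\ge\ell_0$ satisfies
$$\ell\ge2\kappa,\qquad4\ell^3\ge T_0,\qquad\ell^3\ge C_1\ell^2,\qquad\ell^3\ge C_2\ell.$$
Let $\ell\ge\ell_0$, and let $\pi$ attain $V_T(\beta_I)$.

If $T\le4\ell^3$, the opening fills the period and $F$ is the regret of the period. Lemma 5 then gives the claim directly.

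Otherwise $T\ge T_0$ and $w=\ell^3\ge C_2\ell$. By Lemma 4, the expected regret of all the ordinary pulls, including the openings, is at most
$$\sum_{h\in I}\mathbb E[F(\pi^h,\mu_{b^h})]+C\ell.$$
By Lemma 2(ii) at step $m=\ell^3$, and by (2),
$$\sum_{h\in I}F(\pi,\mu_{b^h})\le nV_T(\beta_I)+Cn\ell^4e^{-2\ell}\le nV_T(\beta_I)+C.$$
Lemma 5 completes the proof. ∎

### B.7 Tools from Concentration and Information Theory

The following standard facts can be found in [13, Chapters 5, 9, 14 and 15].

**(G1)** Let $(S_j)$ be a random walk with standard normal increments. For $u,x>0$, we have $\mathbb P(\max_{j\le x}S_j\ge u)\le e^{-u^2/(2x)}$. In particular, $\mathbb P(|S_j|/j\ge u)\le2e^{-ju^2/2}$.

**(G2)** Run one strategy in two environments with unit-variance Gaussian rewards. The Kullback–Leibler divergence between the two laws of the interaction equals the expectation, under the first law, of half the sum over all steps of the squared difference between the two means of the pulled arm.

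**(G3)** For probability measures $\mathbb P,\mathbb P'$ and any event $E$, the Bretagnolle–Huber and Pinsker inequalities state that
$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')},\qquad|\mathbb P(E)-\mathbb P'(E)|\le\sqrt{\mathrm{KL}(\mathbb P,\mathbb P')/2}.$$

## C Proofs for Section 5

Suppose that the bandits are drawn independently from a distribution $\beta'$. Then $b^h$ is independent of the history before period $h$, so every strategy has expected regret at least $HV_T(\beta')$. Both propositions use this observation.

### C.1 Proof of (6) and Proposition 3

Change the sign of every reward of arm 2. Whatever the policy, the observations are then independent with law $\mathcal N(\lambda,1)$ on the first bandit and $\mathcal N(-\lambda,1)$ on the second. Each step can therefore be optimized separately.

Identify a distribution on $\mathcal B$ with the probability $u$ of the first bandit. Let $e_t(u)$ be the Bayes error for identifying the bandit from $t$ observations. Then
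$$V_T(u)=2\lambda\sum_{t=0}^{T-1}e_t(u).$$
Each $e_t$ is concave, $e_0(u)=\min\{u,1-u\}$, and $e_t(1/2)=\Phi(-\lambda\sqrt t)$. Moreover,
$$\sum_{t\ge1}\Phi(-\lambda\sqrt t)\le\frac{\mathbb E[Z_+^2]}{\lambda^2}=\frac1{2\lambda^2}.$$
Each bandit has a single gap $2\lambda$, so $c_\nu^\star=2/\lambda$. This proves (6).

Now draw the bandits independently and uniformly. The frequency of the first is $\widehat u=1/2+Y/(2H)$, where $Y$ is a sum of $H$ independent random signs. Jensen's inequality, applied to the terms with $t\ge1$, gives
$$\mathbb E[HV_T(\widehat u)]\le HV_T(1/2)-\lambda\,\mathbb E|Y|.$$
By Hölder's inequality, $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{H/3}$. Hence $\mathbb E[R-HV_T(\widehat u)]\ge\lambda\sqrt{H/3}$, and some sequence attains at least this average. ∎

### C.2 Proof of Proposition 4

There are $b,b'$ such that $a_b^\star$ has the same mean in both and is suboptimal in $b'$. Fix a policy. Let $s$ be the sum of its one-period regrets on $b$ and on $b'$, and let $N$ count the pulls of arms other than $a_b^\star$.

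By (G2), the divergence between the two laws is at most $2\kappa^2\,\mathbb E_b[N]\le2\kappa^3s$. Applying (G3) to $\{N>T/2\}$ gives
$$s\ge\frac T{4\kappa}e^{-2\kappa^3s}.$$
Since $4\kappa s\le e^{\kappa^3s}$, it follows that $s\ge\log T/(3\kappa^3)$.

The uniform distribution $\beta'$ on $\{b,b'\}$ therefore has $V_T(\beta')\ge\log T/(6\kappa^3)$. Drawing the bandits independently from $\beta'$ shows that some sequence has regret at least $H\log T/(6\kappa^3)$. ∎
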